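# Optimal Event Detection/Isolation Delay in Wireless Sensor Networks of Growing Extent, and the Communication Needed to Attain It

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider quickest detection and isolation of a point event whose signal decays with distance as $d^{-\eta}$, $\eta>1$. The area $A$ of the wireless sensor network (WSN) grows together with the required average run length to false alarm $\gamma$. For a broad class of deployments, *we determine the minimax delay to first order and attain it with a distributed procedure*.

For random deployments, including Poisson networks and grids with independent node failures, the answer is explicit. When $\gamma$ is a power of $A$, the delay has order $(\ln A)^\eta$, and its constant undergoes a phase transition.

We then determine what restricted communication costs. Every rule that waits for the sensors in a disc to agree, including MAX, ALL and HALL, is slower than the optimum by a factor of order at least $\ln\ln A$. We also find the first-order optimal delay when sensors must rarely transmit, both for one-way and for arbitrary interactive protocols. Interaction can reduce this delay by an unbounded factor.

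## I. Introduction

A WSN that watches a large region of interest (ROI) must report an event quickly, say where it is, and seldom be wrong. Since signals weaken with distance, the useful observations lie near the event, and it is natural to fuse them locally. Premkumar, Kumar and Kuri [1] proposed three such procedures, MAX, ALL and HALL. In each, an alarm is raised when all the sensors that cover some point have a positive local decision. For Boolean sensing, they obtained delay bounds that scale like those of the best centralised procedure. For the path-loss model they gave upper bounds, and the optimal delay remained unknown.

The analysis in [1] holds the network fixed while the error constraints tighten, so the extent of the network does not enter the limit. When the extent grows, false alarms can come from more places. The network also develops larger holes, in which no single sensor learns much about an event. *We ask for the smallest achievable delay in this regime, and for the communication that it requires.*

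As an example, take the free-space model of [1] ($\eta=2$), signal strength $h$, noise variance $\sigma^2$ and a Poisson deployment of density $\lambda$. Suppose that events stay away from the boundary, that $\gamma$ is a power of $A$, and that the false isolation probability must be at most $1/\gamma$. We show that the optimal delay is asymptotic to

$$
\frac{2\sigma^2}{\pi^3\lambda^2h^2}\times
\begin{cases}(\ln\gamma+\ln A)^2,&\gamma\le A,\\[2pt] 4\ln\gamma\,\ln A,&\gamma\ge A.\end{cases}
$$

### A. Discussion of Related Literature

For a fixed post-change law with Kullback–Leibler information $I$, the optimal delay is asymptotic to $\ln\gamma/I$ [2]–[4]. Lai [5] and Nikiforov [6] treated isolation among finitely many alternatives. Warner and Fellouris [7] explain the difficulty of controlling false isolation uniformly over the change time.

In a fixed network, Mei [8] showed that ALL is first-order optimal, although its sensors are almost always silent before the change and receive no feedback. Fellouris and Moustakides [9] reduced the loss relative to the centralised test further. In several fixed-sample architectures, feedback does not improve error exponents [10]. Theorems 3 and 4 below show that growing networks behave differently.

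Chan [11] studied a growing number of streams without spatial attenuation. Xing et al. [12] studied the fraction of a random network covered under data fusion. Halme, Nitzan and Koivunen [13] obtained Bayesian delay asymptotics for an attenuating signal and randomly placed sensors. These works do not give the worst-location delay of a growing network.

Several of our tools are established ones:

- Change-of-measure converses, and the link between uniform isolation constraints and false alarms, go back to [4], [5].
- Mixtures over separated locations are standard in scan problems [14]. Unequal weights on alternatives appear in [15].
- The size of the largest hole is classical [16]. The lower tail and the minimum of a Poisson power-law potential were studied by Pastur [17] and Fukushima [18].
- The phase transition has the same mechanism as freezing in Derrida's random energy model [19].
- We use Harris's correlation inequality [20] and the product structure of communication transcripts [21].

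### B. Summary of Contributions

1. In Section III we characterise the optimal delay of a given deployment by one scalar equation (Theorem 1). False isolation is controlled uniformly over the change time.
2. We solve this equation for random deployments (Theorem 2). We also show that a centralised bank of CUSUMs with a common threshold is not first-order optimal (Proposition 1).
3. In Section IV we give a distributed procedure that attains the optimum. We find the best delay among all unanimity rules, a class containing the procedures of [1] (Theorem 3).
4. We find the best delay under a limit on the transmission rate, with and without interaction (Theorem 4).

## II. System Model

### A. Event and Sensor Measurement Model

Finitely many sensors lie at known positions in a bounded ROI $\mathcal A\subset\mathbb R^2$. We identify a sensor with its position $s$. An event starts in an unknown slot $T\ge1$, at an unknown point $x$ of a set $\mathcal E\subseteq\mathcal A$. In slot $k$, sensor $s$ observes

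$$
X_k^{(s)}=h\,\rho(|s-x|)\,\mathbf 1\{k\ge T\}+W_k^{(s)},\qquad \rho(d)=\min\{1,d^{-\eta}\}.
$$

The noise variables are independent $N(0,\sigma^2)$. The constants $h,\sigma>0$ and $\eta>1$ are fixed and known. We write $\mathsf P_{T,x}$ for this law and $\mathsf P_\infty$ for the law with no event.

The information per slot about an event at $x$ is

$$
I(x)=\kappa\sum_s\rho(|s-x|)^2,\qquad \kappa=\frac{h^2}{2\sigma^2}.
$$

Since $\ln\rho$ is $\eta$-Lipschitz, $\ln I$ is $2\eta$-Lipschitz for every deployment.

### B. Random Deployment Model

Theorem 1 concerns deterministic deployments. The other results use the following model.

The ROI is a square made of $A$ unit cells, and $\ell=\ln A$. The numbers of sensors in the cells are independent copies of a variable $N$. We assume that $0<\mathsf P(N=0)<1$ and that $N$ has all exponential moments. Positions within a cell are arbitrary. Define

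$$
M(u)=-\ln\mathsf E\,e^{-uN},\qquad \xi=\int_0^\infty M(y^{-\eta})\,dy,\qquad \nu=-\ln\mathsf P(N=0).
$$

The integral is finite because $M(u)\le\min\{\nu,\,u\,\mathsf EN\}$.

**Example 1 (Poisson deployment).** With density $\lambda$, we have $\xi=\lambda\,\Gamma(1-1/\eta)$ and $\nu=\lambda$.

**Example 2 (Grid with failures).** Each cell holds one node, which is dead with probability $f$. Then $M(u)=-\ln(f+(1-f)e^{-u})$ and $\nu=\ln(1/f)$.

We use the scales

$$
r_0=\Big(\frac{\ell}{\pi\nu}\Big)^{1/2},\qquad
t_0=\frac1\kappa\Big(\frac{\ell}{\pi\xi}\Big)^{\eta},\qquad
t_1=\frac{r_0^{2\eta}}{\kappa}.
$$

Here $r_0$ is asymptotically the radius of the largest hole. A sensor at distance $r_0$ from the event collects one nat of information in time $t_1$. The ratio $t_1/t_0$ is a constant.

We treat two event regions, indexed by $j$:

- $j=1$ (guard band): $\mathcal E$ consists of the points at distance at least $\ell$ from the boundary.
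- $j=2$ (no guard band): $\mathcal E=\mathcal A$.

## III. Problem Formulation

A procedure consists of a stopping time $\tau$ and a location estimate $\hat x$ produced at time $\tau$. It may be randomised and may depend on the deployment. Fix an isolation radius $r$.

**Definition 1.** The average run length to false alarm, the worst-case probability of false isolation, and the worst-case mean delay are

$$
\begin{aligned}
\mathsf{ARL2FA}&=\mathsf E_\infty\tau,\\
\mathsf{SPFI}&=\sup_{x,T}\mathsf P_{T,x}\big(|\hat x-x|>r\mid\tau\ge T\big),\\
\mathsf{SADD}&=\sup_{x,T}\mathsf E_{T,x}[\tau-T\mid\tau\ge T].
\end{aligned}
$$

The suprema are over $x\in\mathcal E$ and over $T$ with $\mathsf P_\infty(\tau\ge T)>0$.

**Definition 2.** The class $\Delta$ consists of all procedures, centralised ones included, with $\mathsf{ARL2FA}\ge\gamma$ and $\mathsf{SPFI}\le\alpha$. We put

$$
\mathsf{SADD}^*=\inf_\Delta\mathsf{SADD},\qquad b=\ln\max\{\gamma,1/\alpha\}.
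$$

The subclass $\Delta^\circ$ also requires $\mathsf P_\infty(\tau\le k)\le k/\gamma$ for all $k$.

The last condition excludes procedures that often raise a false alarm early but occasionally run for a very long time. By Theorem 1, it costs nothing to first order.

### A. The Optimal Delay for a Given Deployment

Let $G$ be a maximal $1/b$-separated subset of $\mathcal E$, chosen without reference to the deployment. Define $t^*$ by

$$
Z(t)=\sum_{z\in G}e^{-tI(z)},\qquad Z(t^*)=e^{-b}. \tag{1}
$$

Informally, detecting an event at $z$ within time $t$ uses a share $e^{-tI(z)}$ of the error budget. Equation (1) says that these shares exhaust the budget.

**Theorem 1.** *Consider a sequence of problems with $b\to\infty$ such that:*

- *(A1) the largest number of sensors in a unit disc is $o(b)$;*
- *(A2) $\ln t^*=o(b)$;*
- *(A3) $t^*\sup_{x\in\mathcal E}\sum_{|s-x|>r/2}\rho(|s-x|)^2=o(b)$;*
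- *(A4) if $\alpha<1/\gamma$, then $\mathcal E$ has diameter greater than $2r$.*

*Then $\mathsf{SADD}^*\sim t^*$. The procedure SCAN of Section IV-A attains this delay within $\Delta^\circ$, using messages that travel a distance of at most $r$.*

*Proof.* See Appendix B. ∎

**Remark.** If $\alpha\ge1/\gamma$, the converse uses only the false alarm constraint. The theorem then also holds when false isolation is constrained only at $T=1$, as in [1].

### B. The Optimal Delay for a Random Deployment

From here on, outside Appendices A and B, we use the model of Section II-B with

$$
A\to\infty,\qquad b/\ell\to\beta\in(0,\infty),\qquad r/\sqrt\ell\to\infty,\qquad r\le\sqrt A/4. \tag{2}
$$

Asymptotic statements hold in probability over the deployment. Put $C_\eta=\eta^\eta/(\eta-1)^{\eta-1}$ and $I_{\min}=\min_{z\in G}I(z)$.

**Theorem 2.** *Under (2),*

$$
\mathsf{SADD}^*\sim t_0\,\Psi(j\beta),\qquad
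\Psi(y)=\begin{cases}(1+y)^\eta,&y\le1/(\eta-1),\\ C_\eta\,y,&y\ge1/(\eta-1).\end{cases}
$$

*Moreover, $b/I_{\min}\sim t_0\,C_\eta\,j\beta$.*

*Proof.* See Appendix C. ∎

Thus the fixed-network formula $b/I_{\min}$ is correct exactly when $j\beta\ge1/(\eta-1)$. In that phase the deepest holes determine the delay. Below the transition, a polynomial number of shallower holes compete for the error budget, and the formula is too optimistic.

Knowing every observation is not enough if the budget is divided equally. Let $\tau_c$ be the first time at which one of the centralised CUSUMs for the locations $z\in G$ reaches a common threshold $c$.

**Proposition 1.** *Assume (2) with $b=\ln\gamma$. If $\mathsf E_\infty\tau_c\ge\gamma$, then*

$$
\mathsf{SADD}(\tau_c)\ge(1-o(1))\,t_0\,C_\eta\,j(1+\beta).
$$

*Proof.* See Appendix C. ∎

The constant $C_\eta j(1+\beta)$ exceeds $\Psi(j\beta)$ for every $\beta$.

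## IV. Distributed Change Detection/Isolation Procedures

Fix $\varepsilon\in(0,1/4)$ and $K=\lceil1/\varepsilon\rceil$. Our procedures divide time into blocks of $n_0$ slots. At the end of each block from the $K$th onwards, they examine the *window* formed by the last $m=Kn_0$ slots. They stop when some candidate location $z$ raises an alarm, and output that $z$. The first-order results follow by letting $\varepsilon\to0$ slowly.

Let $V^{(s)}$ be the sum of the observations of sensor $s$ over the window, divided by $\sigma\sqrt m$.

### A. The SCAN Procedure

Take $n_0=\lceil(1+3\varepsilon)t^*/K\rceil$. For $z\in G$, let $\mathcal N_z$ be the set of sensors within $r/2$ of $z$. Choose a step $\omega>0$ with $\omega^2\max_z|\mathcal N_z|=o(b)$.

After block $i$, sensor $s$ broadcasts the integer $\lfloor U_i^{(s)}/\omega\rfloor$, where $U_i^{(s)}$ is its block sum divided by $\sigma\sqrt{n_0}$. The sensor nearest to $z$ computes

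$$
Y(z)=\frac{\sum_i\sum_{s\in\mathcal N_z}\rho(|s-z|)\,\omega\lfloor U_i^{(s)}/\omega\rfloor}{\big(K\sum_{s\in\mathcal N_z}\rho(|s-z|)^2\big)^{1/2}},
$$

where $i$ runs over the blocks of the window. It raises an alarm if

$$
Y(z)\ge a_z:=\sqrt{2(1+\varepsilon)\,t^*I(z)}.
$$

Well-covered locations therefore get high thresholds, which leaves the error budget to the holes.

### B. The VOTE Procedure

This procedure has a level $u$ and a threshold $a$. Take $n_0=\lceil(1+3\varepsilon)^{2\eta+2}ut_1/K\rceil$. The candidates form a maximal $\varepsilon r_0$-separated subset $G_1$ of $\mathcal E$. Let $\mathcal M_z$ be the set of sensors within $(1+\varepsilon)r_0$ of $z$.

A sensor votes 1 if $V^{(s)}\ge a$, and only votes of 1 are transmitted. *Unanimous* VOTE raises an alarm at $z$ if all of $\mathcal M_z$ votes 1. *Majority* VOTE does so if at least half of $\mathcal M_z$ votes 1.

Appendix D describes polled versions of SCAN and VOTE. In these, most transmissions are replies to a neighbour.

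### C. The Delay of Unanimity Rules

**Definition 3.** In a *unanimity rule*, each sensor forms decisions $D_k^{(s)}\in\{0,1\}$ from its own observations up to time $k$ and private randomness. A family of sensor sets is given, each consisting of the sensors in some disc. The rule stops as soon as all members of one set have decision 1.

MAX, ALL and HALL are unanimity rules, for every detection range and threshold. They also satisfy

$$
\mathsf P_\infty(\tau\le k)\le k/\mathsf E_\infty\tau. \tag{3}
$$

Indeed, resetting their CUSUMs and local decisions every $k$ slots can only lower the decisions. Hence $\tau$ is at most $k$ times a geometric variable with success probability $\mathsf P_\infty(\tau\le k)$. So these procedures belong to $\Delta^\circ$ whenever they belong to $\Delta$.

**Theorem 3.** *Under (2), the infimum of $\mathsf{SADD}$ over unanimity rules in $\Delta^\circ$ is asymptotic to $t_1\ln\ell$.*

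*Proof.* See Appendices D and E. ∎

Consequently, no tuning of MAX, ALL or HALL has a delay of optimal order. The cause is unanimity and not the use of one-bit decisions: Appendix D shows that majority VOTE with a large constant level has delay $O(t_0)$.

### D. The Delay under a Transmission Constraint

**Definition 4.** In an *interactive protocol*, each slot contains finitely many rounds. In each round a sensor either stays silent or broadcasts a symbol from a countable alphabet. Its action may depend on its observations, its private randomness and all earlier messages. The pair $(\tau,\hat x)$ is determined by the transcript. The protocol is *one-way* if sensors ignore the messages of others. It has *rate $q$* if, under $\mathsf P_\infty$, each sensor sends at most $qk$ messages in expectation during the first $k$ slots, for every $k$.

If $qt_1\to\infty$, however slowly, then SCAN is a first-order optimal one-way protocol of rate $q$. The next theorem treats smaller rates.

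**Theorem 4.** *Assume (2), and let $q=e^{-\theta}/t_1$, where $\theta\to\infty$ and $\ln\theta=o(\ell)$. Fix $\delta\in(0,1)$. The infimum of $\mathsf{SADD}$ over rate-$q$ protocols in $\Delta^\circ$ is asymptotic to:*

- *(a) $\theta\,t_1$, for one-way protocols;*
- *(b) $\mathsf{SADD}^*$, for interactive protocols, if $\theta\le(1-\delta)\ln\ell$;*
- *(c) $\big(\sqrt\theta-\sqrt{\ln\ell}\big)^2t_1$, for interactive protocols, if $\theta\ge(1+\delta)\ln\ell$.*

*Proof.* See Appendices D and E. ∎

Without interaction, the critical rate is one message per *sensor* per delay interval. With interaction, it is about one message per *neighbourhood* of $\ell$ sensors. At a rate $q=A^{-c}$, $c>0$, every protocol loses a factor of order at least $\ln A$.

## V. Numerical Illustration

The table evaluates the limiting constants for a Poisson deployment with $\eta=2$, in units of $t_0=2\sigma^2\ell^2/(\pi^3\lambda^2h^2)$. The entries come from the formulas above and are not simulation results. All rows but the second assume a guard band.

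| | $\beta=1/4$ | $\beta=1/2$ | $\beta=1$ | $\beta=2$ |
|---|---|---|---|---|
| Optimum | 1.5625 | 2.25 | 4 | 8 |
| Optimum, no guard band | 2.25 | 4 | 8 | 16 |
| Fixed-network formula $b/I_{\min}$ | 1 | 2 | 4 | 8 |
| Common threshold (lower bound) | 5 | 6 | 8 | 12 |

In the same units, the best unanimity rule has delay $\pi\ln\ln A$ for every $\beta$. The guard band contains a vanishing fraction of the sensors, yet it can halve the delay.

## VI. Conclusion

We have found the first-order optimal detection/isolation delay for the path-loss model in networks of growing extent. Local fusion attains it. In a large hole, however, each sensor collects only a bounded amount of information during the optimal delay. This makes both unanimity and silence expensive, and it makes interaction useful.

The results assume Gaussian noise, known parameters and $\eta>1$. We have not determined the constants in the critical windows $qt_1\asymp1$ (one-way) and $\theta\sim\ln\ell$ (interactive). For $\alpha<1/\gamma$, our converse needs false isolation to be constrained at all change times.

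## Appendix A. Preliminaries

In the proofs, $c$ and $C$ denote positive constants that may depend on the fixed parameters, including $\varepsilon$.

Let $\mathsf P,\mathsf P'$ be Gaussian laws with the same covariance and divergence $H$, and let $\Lambda=d\mathsf P'/d\mathsf P$. Then $\ln\Lambda$ is $N(H,2H)$ under $\mathsf P'$, and $\mathsf E\Lambda^k=e^{k(k-1)H}$. For every event $B$ and every $a\ge H$,

$$
\mathsf P'(B)\le e^a\,\mathsf P(B)+e^{-(a-H)^2/(4H)}, \tag{4}
$$

$$
\mathsf P(B)\le e^{-a}\ \Longrightarrow\ \mathsf P'(B)\le e^{-(\sqrt a-\sqrt H)^2}. \tag{5}
$$

For (4), split according to whether $\Lambda\le e^a$. For (5), apply Hölder's inequality with $k=\sqrt{a/H}$. Both statements hold with $\mathsf P$ and $\mathsf P'$ exchanged. Here and in Lemma 1, $B$ may also depend on independent randomness.

**Lemma 1.** *Let $\mathsf P$ be a standard Gaussian law, and let $\mathsf P_z$ be its shifts by finitely many vectors $\mu_z$. Suppose that $H_z=|\mu_z|^2/2\ge H_0$, and that $\langle\mu_z,\mu_{z'}\rangle\le1$ for $z\ne z'$. Put $w_z=e^{-(1+\varepsilon)H_z}$ and $W=\sum_zw_z$. Then for every event $B$,*

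$$
\min_z\mathsf P_z(B)\le(W^{-1}+H_0)\,\mathsf P(B)+e^{-\varepsilon^2H_0/4}+e/H_0 .
$$

*Proof.* Let $\Lambda_z=d\mathsf P_z/d\mathsf P$. The Gaussian tail bound gives $\mathsf P_z(w_z\Lambda_z>1)\le e^{-\varepsilon^2H_0/4}$. Also $\mathsf E_z\Lambda_{z'}=e^{\langle\mu_z,\mu_{z'}\rangle}\le e$ for $z'\ne z$. By Markov's inequality, $\sum_{z'\ne z}w_{z'}\Lambda_{z'}>H_0W$ has $\mathsf P_z$-probability at most $e/H_0$.

So the mixture $W^{-1}\sum_zw_z\mathsf P_z$ has density at most $W^{-1}+H_0$ with respect to $\mathsf P$, outside a set of mixture probability at most $e^{-\varepsilon^2H_0/4}+e/H_0$. Its value on $B$ is at least $\min_z\mathsf P_z(B)$. ∎

**Lemma 2.** *Consider a window procedure as in Section IV. Suppose that each alarm event $F(z)$ is increasing in the observations of the window and in fresh independent coins. Assume the following, with $\zeta>0$ fixed.*

- *(i) For every $x$ and $T$, a window starting at or after $T$ produces no alarm with $\mathsf P_{T,x}$-probability at most $p_1\le1/2$.*
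- *(ii) For every window, $x$ and $T$, both $\sum_z\mathsf P_\infty(F(z))$ and $\sum_{|z-x|>r}\mathsf P_{T,x}(F(z))$ are at most $e^{-(1+\zeta)b}$.*

*Then for large $b$ the procedure is in $\Delta^\circ$, and $\mathsf{SADD}\le n_0+m/(1-p_1)$.*

*Proof.* By (ii), $\mathsf P_\infty(\tau\le k)\le ke^{-(1+\zeta)b}$. Hence $\mathsf E_\infty\tau\ge e^{(1+\zeta)b}/2\ge\gamma$.

Consider consecutive disjoint windows, beginning with the first block that starts at or after $T$. They are independent of each other and of $\{\tau\ge T\}$. This gives the delay bound. It also shows that the first $\lceil3b\rceil$ of them all fail with probability at most $e^{-2b}$.

Only $O(b)$ checks occur between $T$ and the end of these windows. The event $\{\tau\ge T\}$ is decreasing. Harris's inequality [20] states that an increasing event and a decreasing event of independent variables are negatively correlated. So (ii) remains true conditionally on $\tau\ge T$, and

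$$
\mathsf{SPFI}\le O(b)\,e^{-(1+\zeta)b}+e^{-2b}\le\alpha. \qquad ∎
$$

## Appendix B. Proof of Theorem 1

For nonnegative numbers and $v\ge1$, we have $\sum y_i^v\le(\sum y_i)^v$. The inequality reverses for $0<v\le1$. Thus (1) gives

$$
t^*I(z)\ge b,\qquad Z(vt^*)\le e^{-vb}\ \ (v\ge1),\qquad Z(vt^*)\ge e^{-vb}\ \ (v\le1). \tag{6}
$$

By (A1), $\sum_{|s-x|\ge R}\rho(|s-x|)^2\le o(b)(1+R)^{2-2\eta}$, uniformly in $x$ and $R\ge0$. In particular $\sup I=o(b)$, and so $t^*\to\infty$.

If $|z-z'|\ge R$, every sensor is at distance at least $R/2$ from one of the two points. Splitting the sum accordingly and using Cauchy–Schwarz, we get, for large $b$,

$$
2\kappa\sum_s\rho(|s-z|)\,\rho(|s-z'|)\le bR^{1-\eta}. \tag{7}
$$

The left side is the inner product of the normalised mean vectors for one slot.

### A. Lower Bound

We first show that, for every procedure in $\Delta$ and every $m$, there is a $T$ with

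$$
\mathsf P_\infty(\tau<T+m\mid\tau\ge T)\le m\,e^{-b+o(b)}. \tag{8}
$$

Suppose that $b=\ln\gamma$. If the left side were at least $2m/\gamma$ for every admissible $T$, then $\mathsf E_\infty\tau\le\gamma/2$. This proves (8) in that case.

Otherwise $b=\ln(1/\alpha)$. Choose $y_1,y_2\in\mathcal E$ more than $2r$ apart. Every estimate is a false isolation for at least one of them. Given $\tau\ge k$, the laws $\mathsf P_\infty$ and $\mathsf P_{k,y_i}$ up to time $k$ differ only in slot $k$, with divergence $o(b)$. By (5),

$$
\mathsf P_\infty(\tau=k\mid\tau\ge k)\le 2e^{-(\sqrt b-o(\sqrt b))^2}.
$$

Summing over $k\le m$ gives (8) with $T=1$. Note that in $\Delta^\circ$ we may take $T=1$ in both cases.

Now let $m=\lfloor(1-\varepsilon)t^*\rfloor$ and $R=(bm)^{1/(\eta-1)}$. By (A2), $R=e^{o(b)}$. Greedy colouring splits $G$ into $O(b^2R^2)$ classes, each $R$-separated. By (6), some class $G'$ satisfies

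$$
W=\sum_{z\in G'}e^{-(1+\varepsilon)mI(z)}\ge e^{-(1-\varepsilon^2)b-o(b)}.
$$

Condition on $\tau\ge T$, with $T$ as in (8). This event is independent of the observations in slots $T,\dots,T+m-1$. Apply Lemma 1 to those observations, with $B=\{\tau<T+m\}$ and $H_0=b/2$. Its hypotheses hold by (6) and (7). For some $z\in G'$,

$$
\mathsf P_{T,z}(B\mid\tau\ge T)\le e^{-\varepsilon^2b+o(b)}+o(1)=o(1).
$$

Hence $\mathsf{SADD}\ge(1-o(1))m$, uniformly over $\Delta$.

### B. Upper Bound

We check Lemma 2 for SCAN. Its alarm events are increasing. Let $\tilde Y(z)$ be the statistic without rounding. It is Gaussian with variance one, and

$$
0\le\tilde Y(z)-Y(z)\le\omega\sqrt{K|\mathcal N_z|}=o(\sqrt b).
$$

For (i), take $z\in G$ within $1/b$ of $x$. By (A3) and (6), the sensors of $\mathcal N_z$ carry information $(1-o(1))I(z)$. In a window after the change, $\tilde Y(z)$ therefore has mean at least

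$$
(1-o(1))\sqrt{2(1+3\varepsilon)\,t^*I(z)}.
$$

This exceeds $a_z$ by at least $c\sqrt b$, so $p_1=o(1)$.

For (ii), suppose that $|z-x|>r$. All sensors of $\mathcal N_z$ are then more than $r/2$ from $x$. By Cauchy–Schwarz and (A3), the mean of $\tilde Y(z)$ is $o(\sqrt b)=o(a_z)$ in every window. Under $\mathsf P_\infty$ the mean is zero. In both cases the alarm probability is at most $e^{-(1+\varepsilon/2)t^*I(z)}$. By (6), these probabilities sum to at most $e^{-(1+\varepsilon/2)b}$.

Lemma 2 gives $\mathsf{SADD}\le(1+o(1))(1+\varepsilon)(1+3\varepsilon)t^*$. Letting $\varepsilon\to0$ in the two bounds completes the proof. ∎

## Appendix C. Proofs of Theorem 2 and Proposition 1

Call $x\in\mathcal A$ an *interior*, *edge* or *corner* point according as it is closer than $\ell$ to zero, one or two sides. The corresponding zone has area $A^{g+o(1)}$, and $\mathcal A$ contains a sector with apex $x$, radius $\ell$ and angle $2\pi\chi$, where respectively

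$$
(g,\chi)=(1,1),\quad(\tfrac12,\tfrac12),\quad(0,\tfrac14).
$$

**Lemma 3.** *With probability tending to one:*

- *(i) Condition (A1) holds, and every disc of radius $R\ge r_0/2$ has at most $CR^2$ sensors. Hence $\sum_{|s-x|\ge R}\rho(|s-x|)^2\le CR^{2-2\eta}$ for all such $R$ and all $x$.*
- *(ii) Some $x_0\in\mathcal E$ has no sensor within $(1-\varepsilon)r_0$.*
- *(iii) Every $x\in\mathcal A$ has at least $c\ell$ sensors within $(1+\varepsilon)r_0$.*

*Proof.* (i) For each $\zeta>0$, the exponential moments give $\mathsf P(N\ge\zeta\ell)=O(A^{-2})$. By Chernoff's bound, a square of side $\lceil\sqrt\ell\,\rceil$ made of cells has more than $C\ell$ sensors with probability at most $A^{-2}$. Take union bounds, cover discs by such squares, and sum over dyadic annuli.

(ii) The cells meeting a disc of radius $(1-\varepsilon)r_0$ are all empty with probability $A^{-(1-\varepsilon)^2+o(1)}$. There are $A^{1-o(1)}$ independent trials.

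(iii) It suffices to treat cell centres and the radius $(1+\varepsilon/2)r_0$. The sector of this radius contains $k=(\chi(1+\varepsilon/2)^2+o(1))\ell/\nu$ whole cells. For small $c$, fewer than $c\ell$ of them are occupied with probability at most

$$
\binom{k}{\lceil c\ell\rceil}e^{-\nu(k-\lceil c\ell\rceil)}\le A^{-\chi(1+\varepsilon/2)}.
$$

Since $g\le\chi$, a union bound applies in each zone. ∎

### A. Proof of Theorem 2

Put $w_c=(\eta/(\eta-1))^\eta$. Define $\varphi(v)=v^{1/\eta}-1$ for $v\le w_c$, and $\varphi(v)=v/C_\eta$ for $v\ge w_c$. On $(1,\infty)$, this is the inverse of $\Psi$. We prove that

$$
-\ell^{-1}\ln Z(vt_0)\to\varphi(v)/j\qquad(v>1). \tag{9}
$$

*Laplace transforms.* Given $x$, consider the cells whose centres are at distance $d\le\ell$ from $x$. Define $I^-(x)$ by treating their sensors as being at distance $d+1$, and $I^+(x)$ by using distance $(d-1)_+$. By Lemma 3(i), uniformly in $x$,

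$$
t_0I^-(x)\le t_0I(x)\le t_0I^+(x)+o(\ell).
$$

For $w>0$, independence of the cells gives

$$
-\ln\mathsf E\,e^{-wt_0I^\pm(x)}=\sum_{\text{cells}}M\big(wt_0\kappa\,\rho((d\mp1)_+)^2\big).
$$

Rescale distances by $(wt_0\kappa)^{1/(2\eta)}\asymp\sqrt\ell$. The sum becomes a Riemann sum for the bounded, radially decreasing function $M(|y|^{-2\eta})$, whose integral over the plane is $\pi\xi$. A sector of radius $\ell$ and angle $2\pi\chi$ therefore contributes

$$
(\chi w^{1/\eta}+o(1))\,\ell. \tag{10}
$$

*Upper bound on $Z$.* Let $Z'$ be the part of $Z$ from one zone. It has at most $A^{g+o(1)}$ terms. Markov's inequality and (10) give $Z'(wt_0)\le A^{g-\chi w^{1/\eta}+o(1)}$. For $w\le v$, we also have $Z'(vt_0)\le Z'(wt_0)^{v/w}$. Hence

$$
-\ell^{-1}\ln Z'(vt_0)\ge\frac vw\,(\chi w^{1/\eta}-g)-o(1).
$$

With $w=\min\{v,w_c\}$, the main term equals $\varphi(v)$ in the interior and $\varphi(v)/2$ at the edges. At the corners it tends to infinity as $w\to0$. Only the interior occurs when $j=1$. This proves one half of (9).

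*Lower bound on $Z$.* Let $\chi=1/j$. Choose $A^{\chi-o(1)}$ points of $\mathcal E$ at mutual distances at least $3\ell$. If $j=2$, take them on one side of the square, at distance at least $\ell$ from the corners. The variables $X=t_0I^+(x)$ at these points are independent, and (10) gives their Laplace transforms.

Fix $w<\min\{v,w_c\}$, and tilt the law of $X$ by $e^{-wX}$. Chernoff's bound, using (10) at parameters on both sides of $w$, shows that under the tilted law

$$
X/\ell\to\bar x:=\chi w^{1/\eta-1}/\eta\quad\text{in probability}.
$$

Undoing the tilt, we obtain for each $\zeta>0$

$$
\mathsf P\big(X\le(\bar x+\zeta)\ell\big)\ge A^{-\chi(1-1/\eta)w^{1/\eta}-w\zeta-o(1)}.
$$

Since $w<w_c$, we have $(1-1/\eta)w^{1/\eta}<1$. For small $\zeta$, the expected number of chosen points satisfying this event is thus at least a positive power of $A$. By independence, the actual number is at least half its mean with probability tending to one.

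For each such point, the nearest point of $G$ contributes at least $A^{-v(\bar x+\zeta)-o(1)}$ to $Z(vt_0)$. Letting $\zeta\to0$ gives

$$
-\ell^{-1}\ln Z(vt_0)\le\chi\Big[\frac{v\,w^{1/\eta-1}}{\eta}+\Big(1-\frac1\eta\Big)w^{1/\eta}-1\Big]+o(1).
$$

As $w\uparrow\min\{v,w_c\}$, the bracket tends to $\varphi(v)$. This proves (9).

*Conclusion.* Since $Z$ is decreasing, (9) gives $t^*\sim t_0\Psi(j\beta)$. Conditions (A1), (A2) and (A4) hold. Condition (A3) follows from Lemma 3(i), because $\ell^\eta r^{2-2\eta}=o(\ell)$. Theorem 1 now gives the first assertion.

Finally, $e^{-tI_{\min}}\le Z(t)\le|G|\,e^{-tI_{\min}}$. Using (9) and letting $v\to\infty$, we get $t_0I_{\min}/\ell\to1/(jC_\eta)$. This is the second assertion. ∎

### B. Proof of Proposition 1

Let $c_1=(1-3\varepsilon)(b+\ell)$, with $\varepsilon$ so small that $c_1\ge(1+\beta/2)\ell$ for large $A$. Put

$$
m_z=\lceil(1+\varepsilon)c_1/I(z)\rceil,\qquad \bar m=\max_{z\in G}m_z,\qquad R=(b\bar m)^{1/(\eta-1)}.
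$$

By Theorem 2, both $\bar m$ and $R$ are at most $\ell^C$.

*The threshold exceeds $c_1$.* Choose $A^{1-o(1)}$ points of $G$ that are $R$-separated. For each such $z$, consider a signal from $z$ lasting for the first $m_z$ slots. Its divergence is $(1+\varepsilon)c_1+o(\ell)$, and it causes $\tau_{c_1}\le\bar m$ with probability $1-o(1)$.

By (7), Lemma 1 applies with $H_0=c_1$ and $W\ge e^{-b+\varepsilon\ell}$. It follows that $\mathsf P_\infty(\tau_{c_1}\le\bar m)\ge e^{-b+\zeta\ell}$ for some $\zeta>0$. The restart argument for (3) then gives $\mathsf E_\infty\tau_{c_1}<\gamma$. So every admissible threshold exceeds $c_1$.

*The delay.* Place the event at a minimiser $z_0$ of $I$ on $G$, with $T=1$. Let $m=\lfloor(1-\varepsilon)c_1/I_{\min}\rfloor$. An alarm by time $m$ requires the likelihood ratio of some $z\in G$, over some interval in $[1,m]$, to reach $e^{c_1}$.

The points $z$ within $R$ of $z_0$ produce such a crossing with $\mathsf P_\infty$-probability at most $e^{-c_1+o(\ell)}$. By (4) with $a=(1-\varepsilon/2)c_1$, the $\mathsf P_{1,z_0}$-probability is $o(1)$.

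For the other points, each likelihood ratio has $\mathsf P_{1,z_0}$-mean at most $e$, by (7). They contribute at most $|G|m^2e^{1-c_1}=o(1)$.

Hence $\mathsf{SADD}\ge(1-o(1))m$. Let $\varepsilon\to0$ and use the asymptotics of $I_{\min}$. ∎

## Appendix D. Upper Bounds in Theorems 3 and 4

We work on the event of Lemma 3. Then $c\ell\le|\mathcal M_z|\le C\ell$, and each sensor belongs to $O(1)$ of the sets $\mathcal M_z$.

Let $z\in G_1$ be nearest to the event. The sensors of $\mathcal M_z$ are within $(1+2\varepsilon)r_0$ of the event. In a VOTE window after the change,

$$
\mathsf E\,V^{(s)}\ge(1+3\varepsilon)\sqrt{2u}\qquad(s\in\mathcal M_z). \tag{11}
$$

If $z$ is instead more than $r$ from the event, these means are $o(\sqrt u)$ in every window, because $r/r_0\to\infty$. Suppose that $a\ge\varepsilon\sqrt{2u}$. For such a $z$, and for every $z$ under $\mathsf P_\infty$, each sensor of $\mathcal M_z$ votes 1 with probability at most $p=e^{-\varepsilon^2u/2}$. At least half of them do so with probability at most $(2\sqrt p)^{c\ell}$.

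Condition (ii) of Lemma 2 therefore holds once $u$ exceeds a constant. This applies to every procedure below whose alarm implies a majority. All the alarm events below are increasing. It remains to check condition (i) and the rate, and then to let $\varepsilon\to0$.

**Theorem 3.** Use unanimous VOTE with $u=\ln\ell$ and $a=\varepsilon\sqrt{2u}$. By (11), $p_1\le C\ell\,e^{-(1+2\varepsilon)^2u}=o(1)$.

**Theorem 4(a).** Use majority VOTE with $u=\theta$ and $a=\sqrt{2u}$. By (11) and Markov's inequality, $p_1\le2e^{-9\varepsilon^2u}$. Before the change, a sensor transmits with probability at most $e^{-\theta}$ per block, and $n_0\ge t_1$. So the rate constraint holds. With $u$ a large constant, the same procedure is in $\Delta^\circ$ and has delay $O(t_0)$.

**Theorem 4(b).** Use SCAN with $r$ replaced by $\min\{r,\ell\}$, modified as follows. Put $p'=\ell^{-1+\delta/2}$, and let $n_z\ge c\ell$ be the number of sensors within $2r_0$ of $z\in G$. At each check:

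1. Every sensor with $V^{(s)}\ge0$ sends a beep with probability $p'$.
2. The point $z$ becomes *active* if at least $(\tfrac12+c_0)p'n_z$ of its $n_z$ sensors beep.
3. The sensors of $\mathcal N_z$ send their quantised block sums, and $z$ may raise an alarm, only if $z$ is active.

Here $m\asymp t_1$. So, after a change within $1/b$ of $z$, the means of $V^{(s)}$ at these $n_z$ sensors exceed a positive constant. We may therefore fix $c_0>0$ with $\mathsf P(V^{(s)}\ge0)\ge\tfrac12+2c_0$.

By Chernoff's bound, both failure to activate after such a change and activation under $\mathsf P_\infty$ have probability at most $\exp(-c\ell^{\delta/2})$. Together with Appendix B, this gives both conditions of Lemma 2, with $p_1=o(1)$. Each sensor lies in $O(\ell^4)$ sets $\mathcal N_z$, so the rate is $O(p'/t_1)=o(q)$. The matching lower bound is the definition of $\mathsf{SADD}^*$.

**Theorem 4(c).** Take $u=(\sqrt\theta-\sqrt{\ln\ell})^2$, so that $u\ge c\theta$, and take $a=\varepsilon\sqrt{2u}$. Split each $\mathcal M_z$ into groups of size between $k$ and $2k$, where $k$ is a large constant. At each check:

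1. A sensor beeps if $V^{(s)}\ge\sqrt{2\theta}$.
2. The members of each group containing a beep send their votes.
3. If such a group is unanimous, all of $\mathcal M_z$ sends its votes. A majority then raises the alarm.

Under $\mathsf P_\infty$, a given sensor takes part in the first two rounds with probability $O(e^{-\theta})$. It takes part in the third with probability $O(\ell e^{-k\varepsilon^2u})$, which is at most $e^{-\theta}$ for large $k$. Since $n_0/t_1\to\infty$, the rate constraint holds.

After the change, by (11), the beep threshold exceeds the mean by at most

$$
\sqrt{2\ln\ell}-3\varepsilon\sqrt{2u}\le(1-c)\sqrt{2\ln\ell}.
$$

So each group of the nearest set $\mathcal M_z$ has a beep and is unanimous with probability at least $\ell^{-1+c'}$, for some $c'>0$. There are at least $c\ell$ independent groups, so the third round occurs with probability $1-o(1)$. A majority also has probability $1-o(1)$. Hence $p_1=o(1)$. ∎

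## Appendix E. Lower Bounds in Theorems 3 and 4

Let $u$ be $\ln\ell$ for Theorem 3, $\theta$ for Theorem 4(a), and $(\sqrt\theta-\sqrt{\ln\ell})^2$ for Theorem 4(c). Put $m=\lfloor(1-\varepsilon)^{2\eta+2}ut_1\rfloor$.

Let $\mathsf P_1=\mathsf P_{1,x_0}$, with $x_0$ from Lemma 3(ii). All laws below are restricted to the first $m$ slots. Let $\Lambda_s$ be the likelihood ratio of sensor $s$, and let $H_s=m\kappa\rho(|s-x_0|)^2$ be its divergence. Lemma 3 gives

$$
H_s\le(1-\varepsilon)^2u,\qquad
\sum_{|s-x_0|\ge yr_0}H_s\le Cu\ell\,y^{2-2\eta}\quad(y\ge\tfrac12). \tag{12}
$$

In particular $\sum_sH_s=O(u\ell)$. By (8) with $T=1$, every procedure in $\Delta^\circ$ satisfies

$$
\mathsf P_\infty(\tau\le m)\le A^{-\beta+o(1)}. \tag{13}
$$

In each case we show that $\mathsf P_1(\tau\le m)\to0$, uniformly over the class. Then $\mathsf{SADD}\ge(1-o(1))m$, and letting $\varepsilon\to0$ finishes the proof.

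### A. Unanimity Rules

By (12), there is a disc about $x_0$ of radius $\ell^C$ outside which the total divergence is $o(1)$. Let $\mathsf Q$ be the law in which only the sensors inside this disc are affected. By Pinsker's inequality, it suffices to prove that $\mathsf Q(\tau\le m)\to0$.

Discs have VC dimension three. The sets of the rule therefore have at most $\ell^{O(1)}$ distinct traces $S$ on the inside sensors. So $\{\tau\le m\}$ is a union of $\ell^{O(1)}$ events of the form

$$
F=\{D_k^{(s)}=1\text{ for all }s\in S\}\cap F',
$$

where $k\le m$ and $F'$ depends only on the outside sensors.

Suppose that $\mathsf Q(\tau\le m)$ is bounded away from zero along a subsequence. Then one such event has $\mathsf Q(F)\ge\ell^{-C}$. Let $p_s$ and $q_s$ be the probabilities of $D_k^{(s)}=1$ under $\mathsf P_\infty$ and $\mathsf Q$. By independence,

$$
\sum_{s\in S}(1-q_s)\le-\sum_{s\in S}\ln q_s\le C\ln\ell,\qquad
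\mathsf P_\infty(F)\ge\ell^{-C}\prod_{s\in S}p_s. \tag{14}
$$

Apply (4), with the laws exchanged and $a=(1-\varepsilon)\ln\ell$. This gives

$$
1-p_s\le\ell^{1-\varepsilon}(1-q_s)+e^{-D/H_s},\qquad D=\tfrac14\varepsilon^2(1-\varepsilon)^2\ln^2\ell .
$$

The function $H^{-1}e^{-D/H}$ increases on $(0,D)$. With $\bar H=(1-\varepsilon)^2\ln\ell$, it follows that $e^{-D/H_s}\le(H_s/\bar H)\,\ell^{-\varepsilon^2/4}$. These terms are uniformly $o(1)$, and by (12) their sum is $o(\ell)$.

Split $S$ into two parts.

- If $\ell^{1-\varepsilon}(1-q_s)\le1/4$, then $p_s\ge1/2$, so $-\ln p_s\le2(1-p_s)$. By (14), the sum of $-\ln p_s$ over these sensors is $o(\ell)$.
- By (14), the remaining sensors number $O(\ell^{1-\varepsilon}\ln\ell)$. Cauchy–Schwarz gives $q_s^2\le p_se^{2H_s}$, so $-\ln p_s\le-2\ln q_s+2\ln\ell$. The sum over these sensors is also $o(\ell)$.

Hence $\mathsf P_\infty(F)\ge e^{-o(\ell)}$, which contradicts (13). ∎

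### B. One-Way Protocols

Let $B_s$ be the event that $s$ transmits during the first $m$ slots. The rate constraint gives

$$
\mathsf P_\infty(B_s)\le mq\le p:=\theta e^{-\theta}. \tag{15}
$$

By (5) and (12), $\mathsf P_1(B_s)\le e^{-\varepsilon^2\theta/2}$ for large $\theta$.

Revealing all the data of $s$ on $B_s$ can only increase the divergence of its message record. That divergence is therefore at most

$$
-\ln(1-p)+\mathsf E_1[\ln\Lambda_s;B_s]
\le2p+\sqrt{(H_s^2+2H_s)\,\mathsf P_1(B_s)}\le e^{-c\theta}.
$$

It is also at most $H_s$. Use the first bound within distance $yr_0$ of $x_0$ and the second beyond it, with $y=\theta^{1/(\eta-1)}$. The records are independent, so the transcript has divergence at most

$$
Cy^2\ell\,e^{-c\theta}+C\ell/\theta=o(\ell).
$$

By data processing,

$$
\mathsf P_1(\tau\le m)\,\ln\frac1{\mathsf P_\infty(\tau\le m)}\le o(\ell)+\ln2 .
$$

Together with (13), this gives $\mathsf P_1(\tau\le m)\to0$. ∎

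### C. Interactive Protocols

In this subsection, expectations are under $\mathsf P_\infty$. Inequality (15) still holds.

Let $\Pi$ be the transcript up to time $m$, silences included. Each event $\{\Pi=\pi\}$ is a product of conditions on the data and coins of the individual sensors. The sensors are therefore conditionally independent given $\Pi$. Put $\hat\Lambda_s=\mathsf E[\Lambda_s\mid\Pi]$. Then the likelihood ratio of $\Pi$ is $\prod_s\hat\Lambda_s$. Also $\mathsf E[\hat\Lambda_s\hat\Lambda_{s'}]=1$ for $s\ne s'$, so the variables $\hat\Lambda_s-1$ are orthogonal.

Fix $s$, and let $Y$ denote the data and coins of all the other sensors. On $B_s^c$, the transcript is a function of $Y$. So $\Pi$ is determined by $Y$, the indicator of $B_s$, and the data and coins of $s$ on $B_s$. We apply Jensen's inequality after conditioning on this larger collection.

Since $\mathsf E[\Lambda_s\mid Y]=1$, we have

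$$
\mathsf E[(\Lambda_s-1)\mathbf 1_{B_s^c}\mid Y]=-\mathsf E[(\Lambda_s-1)\mathbf 1_{B_s}\mid Y].
$$

This quantity is a conditional covariance, so its square is at most $\operatorname{Var}(\Lambda_s)\,\mathsf P(B_s\mid Y)\,\mathsf P(B_s^c\mid Y)$. It follows that

$$
\mathsf E|\hat\Lambda_s-1|\le2\,\mathsf E\big[|\Lambda_s-1|;B_s\big], \tag{16}
$$

$$
\mathsf E(\hat\Lambda_s-1)^2\le\mathsf E\big[(\Lambda_s-1)^2;B_s\big]+p\operatorname{Var}(\Lambda_s). \tag{17}
$$

*Sensors with $H_s>1$.* By (12), there are $O(\theta\ell)$ of these, and

$$
\sqrt{\ln(1/p)}-\sqrt{H_s}\ge\sqrt{\ln\ell}+\varepsilon\sqrt u-o(1).
$$

Applying (5) to a change at $s$ alone gives $\mathsf E[\Lambda_s;B_s]\le\ell^{-1}e^{-\varepsilon^2u/2}$. The sum of (16) over these sensors is thus

$$
O\big(\theta\ell p+\theta e^{-\varepsilon^2u/2}\big)=o(1),
$$

because $\theta\ge(1+\delta)\ln\ell$ and $u\ge c\theta$. The product of their $\hat\Lambda_s$ tends to one in probability.

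*Sensors with $H_s\le1$.* Here $\Lambda_s=\exp(\sqrt{2H_s}\,\mathcal Z-H_s)$ with $\mathcal Z$ standard normal. So $\|\Lambda_s-1\|_{2k}^2\le C_kH_s$ for each fixed $k$. Choose $k$ with $(1-1/k)(1+\delta)>1$. By Hölder's inequality and (12), the sum of (17) over these sensors is $O(\theta\ell\,p^{1-1/k})=o(1)$.

By orthogonality, both $\sum(\hat\Lambda_s-1)$ and $\sum(\hat\Lambda_s-1)^2$ then tend to zero in probability. Taking logarithms shows that this product also tends to one.

The total variation distance between the two laws of $\Pi$ is $\mathsf E\big(1-\prod_s\hat\Lambda_s\big)_+$, which therefore tends to zero. By (13), $\mathsf P_1(\tau\le m)\to0$. ∎

## References

[1] K. Premkumar, A. Kumar and J. Kuri, "Distributed detection/isolation procedures for quickest event detection in large extent wireless sensor networks," arXiv:1105.6061, 2011.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

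[3] M. Pollak, "Optimal detection of a change in distribution," *Ann. Statist.*, vol. 13, 1985.

[4] T. L. Lai, "Information bounds and quick detection of parameter changes in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[5] T. L. Lai, "Sequential multiple hypothesis testing and efficient fault detection-isolation in stochastic systems," *IEEE Trans. Inf. Theory*, vol. 46, 2000.

[6] I. V. Nikiforov, "A lower bound for the detection/isolation delay in a class of sequential tests," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[7] A. Warner and G. Fellouris, "Sequential change diagnosis revisited and the Adaptive Matrix CuSum," arXiv:2211.12980, 2022.

[8] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] G. Fellouris and G. V. Moustakides, "Bandwidth and energy efficient decentralized sequential change detection," arXiv:1210.2029, 2012.

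[10] W. P. Tay and J. N. Tsitsiklis, "The value of feedback for decentralized detection in large sensor networks," *Proc. ISWPC*, 2011.

[11] H. P. Chan, "Optimal sequential detection in multi-stream data," *Ann. Statist.*, vol. 45, 2017.

[12] G. Xing et al., "Data fusion improves the coverage of wireless sensor networks," *Proc. ACM MobiCom*, 2009.

[13] T. Halme, E. Nitzan and V. Koivunen, "Bayesian quickest detection of propagating spatial events," arXiv:2104.04335, 2021.

[14] E. Arias-Castro, E. J. Candès and A. Durand, "Detection of an anomalous cluster in a network," *Ann. Statist.*, vol. 39, 2011.

[15] G. Fellouris and A. G. Tartakovsky, "Nearly minimax one-sided mixture-based sequential tests," *Sequential Analysis*, vol. 31, 2012.

[16] S. Janson, "Random coverings in several dimensions," *Acta Math.*, vol. 156, 1986.

[17] L. A. Pastur, "Behavior of some Wiener integrals as $t\to\infty$ and the density of states of Schrödinger equations with random potential," *Theoret. Math. Phys.*, vol. 32, 1977.

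[18] R. Fukushima, "Second order asymptotics for Brownian motion in a heavy tailed Poissonian potential," *Markov Process. Related Fields*, vol. 17, 2011.

[19] B. Derrida, "Random-energy model: An exactly solvable model of disordered systems," *Phys. Rev. B*, vol. 24, 1981.

[20] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[21] Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. System Sci.*, vol. 68, 2004.
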